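# Which Policy Scopes Can Be Optimal? A Complete Graphical Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual causal optimisation begins by discarding the policy scopes, that is, the choices of where to intervene and what to observe, that the causal graph rules out. Only sufficient conditions for discarding a scope were known. We give a necessary and sufficient graphical criterion, valid for every acyclic graph with latent confounders and arbitrary sets of intervenable and contextual variables. Once a scope is in reduced form, only two things can make it dominated: it misses an informative observation, or it leaves to nature some variables that the agent could simulate. When neither occurs, we construct one model in which the scope beats every inequivalent scope. The criterion takes polynomial time when all intervenable variables can serve as contexts, and is coNP-complete in the setting of Contextual Causal Bayesian Optimisation. With $k$ intervenable variables among $n$, at most $e\,k!$ scopes are needed, $k!$ are sometimes needed, and they can be listed in time $(k!)^2\,\mathrm{poly}(n)$.

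## 1 Introduction

Structural causal bandits (Lee and Bareinboim, 2018) and causal Bayesian optimisation (Aglietti et al., 2020) use a known causal graph to narrow the search for a good intervention. When interventions may depend on contexts, the agent must choose a *mixed policy scope*: a set of variables to control and, for each of them, a set of variables to read. The scopes that cannot be discarded from the graph alone are called possibly-optimal mixed policy scopes, or POMPSs (Lee and Bareinboim, 2020).

Learning guarantees depend on getting this list right. The CoCa-BO algorithm of Arsenyan et al. (2023) builds it by a search exponential in the number of variables, and then runs a bandit over the scopes retained. A superfluous scope costs exploration, and a missing one can cost linear regret. Yet no exact graphical test for membership was available. Bareinboim, Zhang and Lee (2026) list the complete characterisation of minimality and of possible optimality with contexts as an open problem.

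We settle possible optimality. The hard direction is to show that a scope must be kept. One model has to defeat all competitors at once, and these may intervene elsewhere, act in a different order, or use their actions to pass messages.

Our contributions are as follows.

- We characterise the undominated scopes, their equivalence classes and the POMPSs (Theorem 1). This determines exactly which families of scopes allow sublinear regret in every model (Corollary 1).
- We determine the complexity of the test, bound the number of scopes needed to within a factor $e$ in the worst case, and list them in time polynomial in the number of contexts (Theorem 2).
- We apply the criterion to the large benchmark graph of Arsenyan et al. (2023) and find a necessary scope missing from the list reported there (Section 6).

**Notation.** A node is its own ancestor and descendant. Its *family* consists of itself and its parents. A *walk* may repeat nodes and traverse edges in either direction. An interior position of a walk is a *collider* if both adjacent edges point into it. A walk is *open given* $\mathbf C$ if its colliders are exactly its interior positions that lie in $\mathbf C$. Such a walk exists between two nodes outside $\mathbf C$ if and only if they are d-connected given $\mathbf C$ (Shachter, 1998).

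## 2 Background

**Preliminaries.** Let $\mathcal G$ be a directed acyclic graph with $n$ nodes, comprising observed variables $\mathbf V$ and latent roots $\mathbf U$. A *model* gives each node a finite domain and a kernel, that is, a conditional distribution given its parents. A kernel may ignore some parents. The target $Y\in\mathbf V$ is real-valued. We are given sets $\mathbf X^*,\mathbf C^*\subseteq\mathbf V\setminus\{Y\}$ of intervenable and contextual variables, which may overlap. Nodes of $\mathbf C^*$ are *visible*, and all others are *hidden*.

A *scope* $\mathcal S$ specifies a set of *actions* $\mathbf X(\mathcal S)\subseteq\mathbf X^*$ and contexts $\mathbf C_X\subseteq\mathbf C^*$ for each action $X$. The graph $\mathcal G_{\mathcal S}$, in which $\mathbf C_X$ replaces the parents of $X$, must be acyclic. Nodes that are not actions are *chance nodes*. A policy sets each action as a function of its contexts, and $\mu^*_{\mathcal S}$ is the largest value of $\mathbb E[Y]$ over policies. We write $\mathcal S'\subseteq\mathcal S$ if $\mathcal S'$ is obtained by deleting actions or contexts from $\mathcal S$.

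**Possibly-optimal mixed policy scopes.**

**Definition 1.** A scope $\mathcal S'$ *dominates* $\mathcal S$ if $\mu^*_{\mathcal S'}\ge\mu^*_{\mathcal S}$ in every model. Two scopes are *equivalent* if each dominates the other. A scope is *maximal* if every scope that dominates it is equivalent to it.

**Definition 2** (Lee and Bareinboim, 2020)**.** A scope is *non-redundant* if, in some model, it is strictly better than all its proper subscopes. A non-redundant scope is a *POMPS* if, in some model, it is strictly better than all other non-redundant scopes.

We treat both notions. When $\mathbf X^*$ and $\mathbf C^*$ overlap, ties can leave no POMPS at all (Section 6), whereas maximal scopes always exist.

**Example of a timing obstruction.** Let $B_1,B_2$ be intervenable and hidden, let $W_1,W_2$ be visible and not intervenable, and let all four be parents of $Y$. Separate latent variables confound the pairs $(B_1,B_2)$, $(B_1,W_1)$ and $(B_2,W_2)$.

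Setting one $B_i$ can destroy a useful correlation. Setting both loses nothing, since the agent can read $W_1,W_2$ and draw $(B_1,B_2)$ from its conditional distribution. If we add the edge $B_1\to W_2$, the agent can still imitate nature, in the order $W_1,B_1,W_2,B_2$. If we also add $B_2\to W_1$, no order works. Theorem 1 then gives a model in which doing nothing beats every intervention.

## 3 Proposed criterion

The criterion puts a scope in reduced form and then looks for two obstructions.

**Reduction.** A *schedule* $\sigma$ consists of a set of actions $\mathbf D_\sigma\subseteq\mathbf X^*$ and a topological order $\prec$ of $\mathcal G_\sigma$, the graph $\mathcal G$ without the edges into $\mathbf D_\sigma$. A node is *known* if it is visible or an action. A $\sigma$-policy lets each action depend on all earlier known nodes, and $\mu^*_\sigma$ is the optimal value. A *schedule of* $\mathcal S$ has the actions $\mathbf X(\mathcal S)$ and a topological order of $\mathcal G_{\mathcal S}$.

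Scanning the nodes from last to first, we define the following.

- A node is *live* if it is $Y$, has a live child in $\mathcal G_\sigma$, or belongs to $\mathrm{Req}(X)$ for a live action $X$.
- For a live action $X$, a known node $A\prec X$ belongs to the *requisite set* $\mathrm{Req}(X)$ if some walk in $\mathcal G_\sigma$ joins $A$ to a live chance node after $X$, has all its interior nodes before $X$, and is open given the known nodes.

A *chain* into $X$ is a sequence $A_0,\dots,A_m=X$, with $m\ge1$, in which $A_0$ is a chance node, the other nodes are live actions, and $A_{j-1}\in\mathrm{Req}(A_j)$.

**Definition 3.** The *reduced scope* $\mathcal S_\sigma$ has the live actions of $\sigma$, and the contexts of $X$ are the first nodes of the chains into $X$. A scope with schedule $\sigma$ is *lossless* if, for every live action $X$, every chain into $X$ contains a context of $X$.

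For a reduced scope $\mathcal S$, let $\mathbf L$ be the set of chance ancestors of $Y$ in $\mathcal G_{\mathcal S}$.

**Missed sensors.** Let $\widehat{\mathcal G}_{\mathcal S}$ be obtained from $\mathcal G_{\mathcal S}$ by deleting each action and drawing edges from its contexts to its children. A chance node is *early for* an action $X$ if every directed path from $X$ to it in $\mathcal G_{\mathcal S}$ has an interior node in $\mathbf X^*\setminus(\mathbf L\cup\mathbf X(\mathcal S))$. Such paths can be cut at no cost.

**Definition 4.** A *missed sensor* for $X$ is a visible chance node $Z\notin\mathbf C_X$ joined to $Y$ by a walk in $\widehat{\mathcal G}_{\mathcal S}$, open given $\mathbf C_X$, such that $Z$ and all nodes of the walk outside $\mathbf L$ are early for $X$.

**Replaceable sets.** Let $Y\in\mathbf F\subseteq\mathbf L$. Join two hidden nodes of $\mathbf F\setminus\{Y\}$ when they lie in the family of the same node of $\mathbf F$. The connected components are the *clusters* of $\mathbf F$. The *heads* of a cluster are the nodes of $\mathbf F$ whose families meet it.

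**Definition 5.** A nonempty set $\mathbf R\subseteq\mathbf L\setminus\{Y\}$, with $\mathbf F=\mathbf L\setminus\mathbf R$, is *replaceable* if

1. every node of $\mathbf R$ with a child in $\mathbf F$ is intervenable, and
2. $\mathcal G_{\mathcal S}$ stays acyclic when, for each cluster of $\mathbf F$, we add an edge from each of its heads to each of its children in $\mathbf R$.

Condition 2 says that all evidence about a cluster arrives before the agent has to imitate its effects. In particular, a cluster that has $Y$ as a head can have no child in $\mathbf R$.

**Definition 6.** A reduced scope is *saturated* if it has no missed sensor and no replaceable set.

> **Algorithm 1: test of maximality**
>
> 1. Given $\mathcal S$, take any schedule $\sigma$ of $\mathcal S$ and compute $\mathcal S_\sigma$.
> 2. Reject if $\mathcal S$ is not lossless.
> 3. Reject if $\mathcal S_\sigma$ has a missed sensor.
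> 4. Reject if $\mathcal S_\sigma$ has a replaceable set. Otherwise accept.

Steps 1–3 are reachability computations and take polynomial time.

## 4 Completeness and complexity of the criterion

For an action $X$ of $\mathcal S$, let $\sigma_X$ be a schedule of $\mathcal S$ in which $X$ follows all its non-descendants in $\mathcal G_{\mathcal S}$. A context $Z$ of $X$ is *direct* if some chain of $\sigma_X$ from $Z$ to $X$ has no visible interior node.

**Theorem 1.** *For every $(\mathcal G,Y,\mathbf X^*,\mathbf C^*)$ the following hold.*

*(a) Every scope is dominated by a saturated scope.*

*(b) For every saturated $\mathcal S$, there is a model whose optimal scopes are exactly those equivalent to $\mathcal S$. A scope with schedule $\sigma$ is equivalent to $\mathcal S$ if and only if it is lossless and $\mathcal S_\sigma=\mathcal S$.*

*(c) A scope is maximal if and only if Algorithm 1 accepts it.*

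*(d) A scope is a POMPS if and only if it is saturated and all its contexts are direct. In particular, when $\mathbf X^*\cap\mathbf C^*=\varnothing$, the POMPSs are exactly the saturated scopes.*

A scope could in principle be dispensable without being dominated, if different competitors matched it in different models. Part (b) rules this out. This has an immediate consequence for the regret $R_T=\sum_{t\le T}(\max_{\mathcal S}\mu^*_{\mathcal S}-\mathbb E_{\pi_t}[Y])$ of a sequence of policies $\pi_t$.

**Corollary 1.** *A family of scopes contains an optimal scope in every model if and only if it contains an equivalent of every saturated scope. Otherwise, there are a model and a $\Delta>0$ such that every learner confined to the family has $R_T\ge\Delta T$.*

This follows from (a) and (b), since there are finitely many scopes. The next theorem describes the cost of applying the criterion.

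**Theorem 2.** *Let $k=|\mathbf X^*|$.*

*(a) If $\mathbf X^*\subseteq\mathbf C^*$, a reduced scope that has a replaceable set has one of size one. Maximality and the POMPS property can then be decided in polynomial time.*

*(b) In general, both problems are coNP-complete. They remain so for the empty scope, with $\mathbf C^*=\mathbf V\setminus(\mathbf X^*\cup\{Y\})$ and two children per latent variable.*

*(c) There are at most $e\,k!$ saturated scopes, and some graphs have at least $k!$. They can be listed in time $(k!)^2\,\mathrm{poly}(n)$.*

The choice of $\mathbf C^*$ in (b) is the one made by CoCa-BO. Unless $\mathrm P=\mathrm{NP}$, no exact polynomial-time test exists in that setting. By (c), the super-polynomial cost depends only on the number of intervenable variables. The proofs are in Appendices A and B.

## 5 Related Work

Without contexts, Lee and Bareinboim (2018, 2019) characterise the possibly-optimal intervention sets. This is the case $\mathbf C^*=\varnothing$. With contexts, Lee and Bareinboim (2020) give sufficient conditions for redundancy and for dominance by added observations or interventions. Our two obstructions follow the same two directions, and we prove that they are exhaustive. Simoes et al. (2025) obtain a complete answer for conditional interventions on a single node, without latent confounders. Park and Lee (2026) treat Markov equivalence, transportability and counterfactual actions. Zhang and Bareinboim (2022) and Arsenyan et al. (2023) bound the regret of learning over a collection of scopes, and Corollary 1 identifies the collections that suffice.

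The literature on value of information fixes the actions and asks which observations matter. Our reduction is a form of the requisite-observation rule of Shachter (1998) and Lauritzen and Nilsson (2001). Van Merwijk et al. (2022) prove that rule complete for observations of chance nodes in soluble diagrams, and Carey et al. (2024) obtain partial results beyond solubility. These works do not compare different sets of actions, which is the main task here.

We borrow two devices from this literature. Parities along open paths appear in Lee and Bareinboim (2020) and Everitt et al. (2021). Van Merwijk et al. (2022) force a message to be relayed by revealing one entry of a random table, which is a one-time authentication code (Wegman and Carter, 1981). In Lemma 6 we split the table among confounded variables, so that a competitor can reconstruct it only after it has had to act. Clusters are analogues of the c-components of Tian and Pearl (2002).

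## 6 Examples

**Environment with a large number of variables.** The large benchmark of Arsenyan et al. (2023) has the edges

$$C_0\to C_1\to\cdots\to C_6\to X_2\to Y,\quad C_1\to X_2,\quad C_1\to Y,\quad X_1\to X_2,\quad C_{t_i}\to X_{t_j}\to C_5,$$

for $i\le50$ and $j\le27$. A latent $U_1$ confounds $(C_1,X_1)$, and $U_2$ confounds $(X_2,Y)$. The $X$ variables are intervenable and the $C$ variables are visible. The POMPSs reported there are $\{(X_2;C_1)\}$ and $\{(X_1;C_1,C_6)\}$.

If $X_2$ is an action, reduction gives $\{(X_2;C_1)\}$. Otherwise, each of $X_1$ and the $X_{t_j}$ is a replaceable singleton unless it is an action, and $C_6$ is a missed sensor for $X_1$ unless $X_1$ acts last. Both resulting scopes are saturated, so the POMPSs are exactly

$$\{(X_2;C_1)\}\qquad\text{and}\qquad\{(X_1;C_1,C_6)\}\cup\{(X_{t_j};C_1,C_4):j\le27\}.$$

The difference matters. Let $U_2$ be uniform on $\{0,1\}$, and set $X_{t_1}=0$, $C_6=C_5=X_{t_1}$, $X_2=U_2C_6$ and $Y=\mathbf 1\{X_2=U_2\}$. Both reported scopes have value $1/2$, whereas setting $X_{t_1}=1$ gives $1$. In the particular model simulated in that paper, $\{(X_2;C_1)\}$ is optimal, so the omission does not show.

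**A graph with no POMPS.** Take $C\to B\leftarrow X_1$, with $B,X_1,X_2$ the parents of $Y$, $\mathbf X^*=\{X_1,X_2\}$ and $\mathbf C^*=\{C,B,X_1\}$. The only saturated scope is $\{(X_1;C),(X_2;B,C)\}$. The context $C$ of $X_2$ is not direct, and the scope always ties with $\{(X_1;C),(X_2;B,X_1)\}$. When $\mathbf X^*$ and $\mathbf C^*$ overlap, a learner should therefore use the saturated scopes.

## 7 Conclusion

The saturated scopes form a smallest family that contains an optimum in every model, and they can be recognised from the graph. This settles possible optimality for finite domains. It also settles minimality among maximal scopes: by Theorem 1(b), the non-redundant ones are the inclusion-minimal members of their equivalence classes. We do not characterise non-redundancy or dominance among non-maximal scopes, and we do not treat continuous domains.

## References

- Aglietti, V., Lu, X., Paleyes, A., González, J. (2020). Causal Bayesian optimization. *AISTATS*.
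- Arsenyan, V., Grosnit, A., Bou-Ammar, H., Dalalyan, A. (2023). Contextual causal Bayesian optimisation. arXiv:2301.12412.
- Bareinboim, E., Zhang, J., Lee, S. (2026). An introduction to causal reinforcement learning. arXiv:2606.24160.
- Bokal, D., Fijavž, G., Juvan, M., Kayll, P. M., Mohar, B. (2004). The circular chromatic number of a digraph. *J. Graph Theory* 46, 227–240.
- Carey, R., Lee, S., Evans, R. J. (2024). Toward a complete criterion for value of information in insoluble decision problems. arXiv:2407.09883.
- Everitt, T., Carey, R., Langlois, E., Ortega, P., Legg, S. (2021). Agent incentives: a causal perspective. *AAAI*.
- Lauritzen, S., Nilsson, D. (2001). Representing and solving decision problems with limited information. *Management Science* 47.
- Lee, S., Bareinboim, E. (2018). Structural causal bandits: where to intervene? *NeurIPS*.
- Lee, S., Bareinboim, E. (2019). Structural causal bandits with non-manipulable variables. *AAAI*.
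- Lee, S., Bareinboim, E. (2020). Characterizing optimal mixed policies: where to intervene and what to observe. *NeurIPS*.
- Park, M. W., Lee, S. (2026). Generalizing causal decision-making: Markov equivalence, transportability and counterfactuals. arXiv:2611.14066.
- Shachter, R. (1998). Bayes-ball: the rational pastime. *UAI*.
- Simoes, F. N. F. Q., Feigenbaum, I., Dastani, M., van Ommen, T. (2025). The minimal search space for conditional causal bandits. arXiv:2502.06577.
- Tian, J., Pearl, J. (2002). A general identification condition for causal effects. *AAAI*.
- van Merwijk, C., Carey, R., Everitt, T. (2022). A complete criterion for value of information in soluble influence diagrams. *AAAI*.
- Wegman, M., Carter, J. L. (1981). New hash functions and their use in authentication and set equality. *J. Comput. Syst. Sci.* 22.
- Zhang, J., Bareinboim, E. (2022). Online reinforcement learning for mixed policy scopes. *NeurIPS*.

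# Appendix

## A Main theoretical results

### A.1 Description of the setting

We realise each kernel by an independent noise with finitely many values, each of positive probability. Randomised policies, even with a seed shared between actions, do no better than deterministic ones. We regard a $\sigma$-policy as a function of the visible chance nodes, since these determine the earlier actions. In the models we construct, no kernel reads $Y$.

**Products.** The product of several models runs them in independent coordinates, with $Y$ a positively weighted sum of their targets.

**(P)** The value $\mu^*_\sigma$ of a product is the weighted sum of the values of its factors. An optimal $\sigma$-policy is optimal in each factor, for every value of the noise of the others.

Indeed, fix the noise of the other factors. Node by node along $\prec$, their coordinates become functions of the earlier known coordinates of the remaining factor. Any policy thus induces a $\sigma$-policy for that factor. Conversely, optimal policies for the factors can be run side by side.

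**Requisite sets.** Consider a walk showing that $A\in\mathrm{Req}(X)$. Its interior nodes are chance nodes, because actions are known roots of $\mathcal G_\sigma$. Its colliders belong to $\mathrm{Req}(X)$, by shorter walks. Every node of the walk is an ancestor of a collider or of an end, and is therefore live. Two facts follow.

- **(F1)** Every live action has a live chance child.
- **(F2)** If $A\prec X\prec X'$, with $X,X'$ live actions and $A\in\mathrm{Req}(X')$, then $A\in\mathrm{Req}(X)$. To see this, stop the walk at its first node after $X$.

Let $\mathcal H_\sigma$ be $\mathcal G_\sigma$ restricted to the live nodes, with edges added from $\mathrm{Req}(X)$ to $X$. In $\mathcal G_{\mathcal S_\sigma}$, the live nodes form an ancestral set ordered by $\prec$, and the other nodes keep their parents, so this graph is acyclic. By (F1), the live nodes are exactly the ancestors of $Y$ in it.

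A schedule $\tau$ *accommodates* a reduced scope $\mathcal S$ if $\mathbf X(\mathcal S)\subseteq\mathbf D_\tau$, $\mathbf D_\tau\cap\mathbf L=\varnothing$, and each context precedes its action. In that case $\mu^*_\tau\ge\mu^*_{\mathcal S}$, because the extra actions can be set to constants. Every $\sigma$ accommodates $\mathcal S_\sigma$.

### A.2 Properties of the reduction

The first lemma is essentially the classical requisite-observation rule.

**Lemma 1.** *Some optimal $\sigma$-policy makes each live action $X$ a function of $\mathrm{Req}(X)$. Hence $\mathcal S_\sigma$, and every lossless scope with schedule $\sigma$, has value $\mu^*_\sigma$. If the kernels are positive and $\mathcal S_\sigma$ has a unique optimal policy, every optimal $\sigma$-policy agrees with it on the live actions.*

*Proof.* We use backward induction. Suppose that the live actions after $X$ follow optimal rules based on their requisite sets. If $X$ is not live, it has no effect on $Y$. Otherwise, the nodes up to $X$ affect $Y$ only through $X$ and the set $\mathbf B$ of earlier nodes with a child after $X$ in $\mathcal H_\sigma$.

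The known nodes of $\mathbf B$ lie in $\mathrm{Req}(X)$, by definition and (F2). In the part of $\mathcal G_\sigma$ before $X$, the set $\mathrm{Req}(X)$ d-separates the rest of $\mathbf B$ from the other known nodes, since the first such node on an open walk would be requisite. The law of $\mathbf B$ given all earlier known nodes does not depend on the earlier rules. Thus the conditional expected reward of each value of $X$ is a function of $\mathrm{Req}(X)$, and any choice of maximisers is optimal.

Substitute these rules into one another, stopping at contexts of $X$. If every chain into $X$ contains a context, this expresses $X$ as a function of its contexts.

Finally, an optimal policy picks a maximiser at every history it reaches. At a first departure from the optimal policy of $\mathcal S_\sigma$ there would be two maximisers, and so a second optimal policy of $\mathcal S_\sigma$. ∎

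**Lemma 2.** *For every chain $c$ of $\sigma$ from $Z$ to $X$, there is a model $\mathfrak M_{\sigma,c}$ with positive kernels in which*

- *only live nodes have more than one value,*
- *there is exactly one optimal $\sigma$-policy, and*
- *under that policy, flipping a certain binary coordinate of $Z$ changes $X$ and changes no action outside $c$.*

*Proof.* **Parity models.** Live nodes carry finitely many $\pm1$ bits, and $Y$ carries a single bit $y$. The natural kernels of the actions are uniform. A chance node $W$ with $d$ bits has kernel $2^{-d}q_W$. Here $q_W>0$ is $1$ plus a linear combination of monomials in the bits of the family of $W$, each containing a bit of $W$. A policy has value

$$\mu=\mathbb E\Big[y\prod_Wq_W\Big],\tag{1}$$

where the chance bits are independent and uniform, and the policy computes the action bits.

Call a model *rigid* if it has exactly one optimal policy. The model whose only bit is $y$ is rigid. An *extension* of a rigid model adds bits, and adds monomials involving only new bits and $y$. It is *clean* if it is rigid, the old action bits keep their optimal rules, and the new action bits depend only on new bits. Adding an unused chance bit is clean, and so is a succession of clean extensions.

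A chain from $Z$ to $X$ is *enforceable* if every rigid model has a clean extension in which a new bit of $X$ equals a non-constant monomial $z$ in new bits of $Z$, and no action outside the chain depends on the bits of $z$. It suffices to prove that all chains are enforceable.

**Links.** A *link* is a pair of monomials $(\ell^-,\ell^+)$ that agree under the optimal policy. For an edge between chance nodes, both are one new bit at its tail. For an enforceable chain, we apply $n+1$ successive extensions, giving identities $x_j=z_j$, and set $\ell^-=\prod_jz_j$ and $\ell^+=\prod_jx_j$. The children of the last action of the chain can read $\ell^+$.

Build any number of links, each from its own extensions. Let $P$ be a product of monomials of the resulting model, at most one per node, evaluated under the optimal rules. If $g$ does not depend on the bits of $\ell^-$, then

$$\mathbb E[P\,\ell^-g]=0.\tag{2}$$

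For an edge, the bit does not occur in $P$. For a chain, $P$ involves at most $n$ of the $n+1$ extensions, and flipping a bit of $z_j$ in a remaining one changes the sign.

**Induction.** We prove two statements by backward induction on the live action $X$.

1. If $A\in\mathrm{Req}(X)$ is a chance node, the chain $(A,X)$ is enforceable.
2. If $A\in\mathrm{Req}(X)$ is an action and $c'$ is an enforceable chain into $A$, then $(c',X)$ is enforceable.

Together they cover all chains. For fixed $X$, we prove the first by induction on the length of the walk showing $A\in\mathrm{Req}(X)$, and then prove the second. In both cases, $(W,X)$ is already enforceable for each collider $W$ of the walk. Give each such collider position a link $\omega$ for this chain.

Continue the walk from its far end along a directed path in $\mathcal H_\sigma$ to $Y$. Then continue backwards along a directed path to a live chance child $W_0$ of $X$. Both paths lie after $X$. Each maximal run of actions on them, with the chance node before it, is an enforceable chain by induction. We contract it to a single step between chance nodes.

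Give every step of the resulting walk its own link. If $A$ is an action, the first step uses a link for $c'$. If the first edge leaves $A$, let $z$ be its monomial $\ell^-$ and discard the position of $A$. Otherwise, let $z$ be a new bit of $A$.

For each remaining position, let $\chi$ be the product of the adjacent links, taking $\ell^-$ at a tail and $\ell^+$ at an arrowhead. Multiply it further

- by $z$ at the position of $A$, if it was kept,
- by $\omega^-$ at each collider of the original walk,
- by $y$ at $Y$, and
- by $x\prod\omega^+$ at the last position $W_0$, where $x$ is a new bit of $X$.

Each $\chi$ contains a bit of its own node that occurs in no other $\chi$ at that node. We may therefore add $\prod_{\chi\text{ at }W}(1+\varepsilon\chi)-1$ to $q_W$. For small $\varepsilon>0$ the kernels stay positive. Since there are finitely many policies, every optimal policy also keeps the previous rules for all action bits other than $x$.

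Expand (1) under those rules. A term containing some but not all of the $\chi$ contains exactly one of two consecutive ones. The link between them then occurs once. Its tail is hidden or lies after $X$, so $x$ does not depend on it, and the term vanishes by (2). The product of all the $\chi$ is $yxz$. Hence

$$\mu=\mu_0+\varepsilon^{s}\,\mathbb E[\rho\,xz],$$

where $\mu_0$ is the previous optimal value, $s$ is the number of positions, and $\rho>0$ is the product of $q_W$ over the nodes carrying no $\chi$. The unique maximiser is $x=z$. The extension is thus clean, and only actions on the chain depend on the bits of $z$. ∎

**Lemma 3.** *If $\tau$ accommodates a reduced scope $\mathcal S=\mathcal S_\sigma$ and $\mu^*_\tau=\mu^*_{\mathcal S}$ in every model, then $\mathcal S_\tau=\mathcal S$.*

*Proof.* Let $c$ be a chain of $\tau$ from $Z$ to $X$. In $\mathfrak M_{\tau,c}$, an optimal policy of $\mathcal S$, completed by constants, is the unique optimal $\tau$-policy. In it $X$ depends on $Z$, so $Z$ is a context of $X$ in $\mathcal S$.

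Working backwards from $Y$, every live node of $\tau$ therefore lies in $\mathbf L\cup\mathbf X(\mathcal S)$. By accommodation, the live actions lie in $\mathbf X(\mathcal S)$ and the live chance nodes lie in $\mathbf L$. Thus $\mathcal S_\tau\subseteq\mathcal S$, and $\sigma$ accommodates $\mathcal S_\tau$. Exchanging $\sigma$ and $\tau$ gives the reverse inclusion. ∎

### A.3 The two obstructions

Throughout this subsection, $\mathcal S$ is reduced.

**Lemma 4.** *The scope $\mathcal S$ has no missed sensor if and only if $\mathcal S_\tau=\mathcal S$ for every schedule $\tau$ that accommodates it.*

*Proof.* Suppose that there is no missed sensor, and let $\tau$ accommodate $\mathcal S$. Every chance node of $\tau$ that precedes an action $X$ of $\mathcal S$ is early for $X$, because a path violating earliness would be increasing in $\prec$.

We show by backward induction that every live node of $\tau$ lies in $\mathbf L\cup\mathbf X(\mathcal S)$, and that for each live action $X$:

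- the chance nodes of $\mathrm{Req}(X)$ lie in $\mathbf C_X$;
- each action $X'\in\mathrm{Req}(X)$ is an action of $\mathcal S$ with $\mathbf C_{X'}\subseteq\mathbf C_X$.

Membership in $\mathbf L\cup\mathbf X(\mathcal S)$ follows from the statements for later nodes. In particular, a live action $X$ is an action of $\mathcal S$.

For a chance node $A\in\mathrm{Req}(X)$, we may assume by induction on length that the colliders of its walk lie in $\mathbf C_X$. The walk ends in $\mathbf L$ after $X$. Extend it by a directed path to $Y$ in $\widehat{\mathcal G}_{\mathcal S}$. This path stays after $X$, so the whole walk is open given $\mathbf C_X$. As $A$ is not a missed sensor, $A\in\mathbf C_X$.

For an action $X'\in\mathrm{Req}(X)$, the second node of its walk is an ancestor of a collider or of the far end, and so lies in $\mathbf L$. Hence $X'\in\mathbf X(\mathcal S)$. Replacing $X'$ on the walk by any of its contexts shows, as before, that this context lies in $\mathbf C_X$.

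It follows that $\mathcal S$ can implement the optimal policy of Lemma 1. So $\mu^*_\tau=\mu^*_{\mathcal S}$ in every model, and Lemma 3 gives $\mathcal S_\tau=\mathcal S$.

Conversely, let $Z$ be a missed sensor for $X$. Let $\mathbf D_\tau$ consist of the intervenable nodes that are neither in $\mathbf L$ nor on the walk. Delete from $\mathcal G_{\mathcal S}$ the edges into $\mathbf D_\tau\setminus\mathbf X(\mathcal S)$. No directed path from $X$ to $Z$ remains. Otherwise, its first node that is $Z$ or a node of the walk outside $\mathbf L$ would not be early. Choose a topological order of this graph with $Z\prec X$. The resulting schedule $\tau$ accommodates $\mathcal S$.

Suppose that $\mathcal S_\tau=\mathcal S$. Follow the walk from $Y$ to the first visible node $Z'\prec X$ outside $\mathbf C_X$. Let $B$ be the last node on the way with $B\succ X$. The nodes of the walk outside $\mathbf L$ form a directed path ending at $Z$, so they precede $X$. Thus $B\in\mathbf L$, and $B$ is live.

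The segment from $Z'$ to $B$ is open given the known nodes. Its edges belong to $\mathcal G_\tau$, except possibly the first, since a contracted edge has a visible tail. If the first edge also belongs to $\mathcal G_\tau$, then $Z'\in\mathrm{Req}(X)$. Otherwise it passes through an action $X'$, and $Z'$ starts a chain into $X'$.

- If $X'\prec X$, the segment shows that $X'\in\mathrm{Req}(X)$.
- If $X'\succeq X$, the last node of that chain before $X$ lies in $\mathrm{Req}(X)$, by definition or by (F2).

In every case $Z'$ starts a chain into $X$. Hence $Z'\in\mathbf C_X$, a contradiction. ∎

**Lemma 5.** *If $\mathbf R$ is replaceable, then $\mathcal S$ is dominated by a reduced scope whose chance ancestors of $Y$ lie in $\mathbf F=\mathbf L\setminus\mathbf R$.*

*Proof.* Take a topological order of the augmented graph in Definition 5. Let $\mathbf D_\tau$ consist of $\mathbf X(\mathcal S)$ and the nodes of $\mathbf R$ with a child in $\mathbf F$. The schedule $\tau$ lists $\mathbf F\cup\mathbf D_\tau$ in this order, and then all other nodes. Its live chance nodes lie in $\mathbf F$.

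Given a model and a policy $\pi$ of $\mathcal S$, the agent generates values for $\mathbf R\cup\mathbf X(\mathcal S)$ in order and assigns them to $\mathbf D_\tau$. It uses $\pi$ for $\mathbf X(\mathcal S)$ and the kernels for $\mathbf R$. The only inputs it lacks lie in clusters $\mathbf K$ with a child in $\mathbf R$.

Let $\phi_{\mathbf K}$ be the product of the kernels of the heads of such a cluster. By condition 2, the agent knows all its arguments outside $\mathbf K$ when $\mathbf K$ is first needed. It then draws a substitute $\tilde{\mathbf k}$ with probability

$$\phi_{\mathbf K}(\tilde{\mathbf k})\Big/\sum_{\mathbf k}\phi_{\mathbf K}(\mathbf k),$$

and uses it for all children of $\mathbf K$ in $\mathbf R$. The denominator is positive almost surely.

In the joint law of the real and generated values, the real value of $\mathbf K$ occurs only in $\phi_{\mathbf K}$, and different clusters have disjoint sets of heads. Summing over the real values cancels the denominators. What remains is the law under $\pi$, with each $\tilde{\mathbf k}$ in place of $\mathbf k$. So $\mathbb E[Y]$ is unchanged, and $\mathcal S_\tau$ dominates $\mathcal S$. ∎

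The next lemma provides the converse, and is the central step of the proof. Given any schedule $\tau$, start from $\mathbf F=\{Y\}$ and add nodes $Z\in\mathbf L\setminus\mathbf F$ as long as one of the following rules applies.

- **(R1)** $Z\notin\mathbf D_\tau$, and $Z$ has a child in $\mathbf F$.
- **(R2)** $Z$ has a parent in a cluster $\mathbf K$ of $\mathbf F$ and a descendant $W\in\mathbf F$ in $\mathcal G_{\mathcal S}$, and some head $W^*$ of $\mathbf K$ satisfies $W^*\succeq W$.

Let $\mathbf R_\tau=\mathbf L\setminus\mathbf F$ at termination. A *test* is a model with $Y\in\{0,1\}$ and $\mu^*_{\mathcal S}=1$. The schedule $\tau$ *fails* it if $\mu^*_\tau<1$.

**Lemma 6.** *The set $\mathbf R_\tau$ is empty or replaceable. If it is empty and $\tau$ fails no test, then $\tau$ accommodates $\mathcal S$.*

*Proof.* Condition 1 of Definition 5 holds because (R1) no longer applies. Suppose that the augmented graph has a cycle, with added edges $W_i\to Z_i$ in cyclic order. Each $W_{i+1}\in\mathbf F$ is a descendant of $Z_i$ in $\mathcal G_{\mathcal S}$. Since (R2) does not apply, $W_i\prec W_{i+1}$ all around the cycle, which is impossible.

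Now assume that $\tau$ fails no test.

**Reporters.** A *reporter* for $W\in\mathbf L\setminus\mathbf D_\tau$ and a finite message set $M$ is a model in which the kernel of $W$ has an extra input $m\in M$, and $Y$ takes values in $M\cup\{\bot\}$. We require two properties.

- Some policy of $\mathcal S$ gives $Y=m$ almost surely, for every $m$.
- For every $\tau$-policy, and every choice of $m$ as a function of the known nodes before $W$, $\mathbb P(Y=\bot)=0$ implies $\mathbb P(Y=m)=1$.

A reporter can run in its own coordinates inside a larger model, with $W$ computing the message from the other coordinates of its family. Both properties persist if no other coordinate, except that of $Y$, reads the reporter's coordinates. Indeed, fixing all other noise turns any policy into a policy and a message rule for the reporter, as in (P). We then say that $W$ *reports* the message.

We claim that every node entering $\mathbf F$ lies outside $\mathbf D_\tau$ and has reporters for all $M$. For $Y$, set $Y=m$. For (R1), let $Z$ take the value $m$ and let its child in $\mathbf F$ report it.

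**Construction for (R2).** Choose distinct nodes $P_0,\dots,P_s\in\mathbf K$ such that $P_0$ is a parent of $Z$, $P_s$ lies in the family of $W^*$, and $P_{j-1},P_j$ lie in the family of some $W_j\in\mathbf F$. Build the following model, with a separate reporter for each report.

- Each $P_j$ draws an independent uniform key $\kappa_j:M\to\mathbb Z_2$.
- Each $W_j$ reports $\kappa_{j-1}+\kappa_j$, and $W^*$ reports $\kappa_s$.
- $Z$ takes the value $(m,\kappa_0(m))$. This pair is copied along a directed path in $\mathcal G_{\mathcal S}$ to $W$. Actions of $\mathcal S$ on the path copy it under the intended policy, and their natural values are constant.
- $W$ reports the pair $(m',t')$ that it receives.
- $Y$ recovers $\kappa_0$ by adding the key reports. It outputs $m'$ if no report is $\bot$ and $t'=\kappa_0(m')$. Otherwise it outputs $\bot$.

The intended policy of $\mathcal S$ gives $Y=m$.

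Consider a $\tau$-policy and a message rule for which $Y\ne\bot$ almost surely. All reports are then correct. Let $\xi$ collect the noise of the inner reporters and the sums $\kappa_{j-1}+\kappa_j$. The key $\kappa_0$ is uniform and independent of $\xi$. The policy sees no key, because the $P_j$ are hidden chance nodes. The keys are read only through the sums, by $Z$, and by $W^*$, which does not precede $W$.

If $Z\in\mathbf D_\tau$ or $Z\succ W$, then $(m',t')$ is a function of $\xi$, and the check fails with probability $1/2$. So no such policy exists. Taking $|M|=1$ and the reward $\mathbf 1\{Y\ne\bot\}$ gives a test that $\tau$ fails, contrary to assumption.

Hence $Z\notin\mathbf D_\tau$ and $Z\prec W$. Then $m$ is a function of $\xi$, and $(m',t')$ is a function of $(\xi,\kappa_0(m))$. On the event $m'\ne m$, the bit $\kappa_0(m')$ is still uniform given these variables, and the check fails with conditional probability $1/2$. Thus $m'=m$ almost surely, and we have a reporter for $Z$. This proves the claim.

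**Accommodation.** If $\mathbf R_\tau$ is empty, then $\mathbf L\cap\mathbf D_\tau=\varnothing$ and every node of $\mathbf L$ can report. Each action $X$ of $\mathcal S$ has a child in $\mathbf L$, which can report a bit of $X$.

Give this bit the natural value $0$, and reward the report $1$. This test shows that $X\in\mathbf D_\tau$. Next, for $Z\in\mathbf C_X$, let $Z$ draw and report a fair bit. Give the reward when the reports of the two bits agree and are not $\bot$. If $X\prec Z$, the two bits are independent and $\tau$ fails. So $Z\prec X$. ∎

### A.4 Proof of Theorem 1

**(a)** A scope with schedule $\sigma$ is dominated by $\mathcal S_\sigma$. Among the reduced scopes that dominate it, choose one, $\mathcal S$, that no other strictly dominates. Subject to this, take $|\mathbf L|$ as small as possible.

A missed sensor would give an accommodating $\tau$ with $\mathcal S_\tau\ne\mathcal S$, by Lemma 4. By Lemma 3, $\mathcal S_\tau$ would strictly dominate $\mathcal S$. A replaceable set would give a dominating reduced scope with smaller $|\mathbf L|$, by Lemma 5. Both contradict the choice of $\mathcal S$, so it is saturated.

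**(b)** Let $\mathcal S$ be saturated. By Lemma 6, each schedule that does not accommodate $\mathcal S$ fails a test. Let $\mathfrak M_0$ be the product of one such test per schedule. By (P), all these schedules have value strictly below $\mu^*_{\mathcal S}$ in $\mathfrak M_0$. Values are continuous in the kernels, so we may perturb $\mathfrak M_0$ to make its kernels positive.

Choose $N$ such that $2^N$ exceeds the number of joint values of the nodes in $\mathfrak M_0$. Let $\mathfrak M$ be the product of $\mathfrak M_0$ with $N$ copies of $\mathfrak M_{\tau,c}$ for every accommodating $\tau$ and every chain $c$ of $\tau$. Give these copies a weight so small that the non-accommodating schedules remain strictly worse than $\mathcal S$. By Lemmas 1 and 4, the accommodating schedules have value $\mu^*_{\mathcal S}$. Hence $\mathcal S$ is optimal in $\mathfrak M$.

Let $\mathcal S'$ be any optimal scope in $\mathfrak M$, with schedule $\sigma$. Then $\sigma$ accommodates $\mathcal S$, so $\mathcal S_\sigma=\mathcal S$. An optimal policy of $\mathcal S'$ is an optimal $\sigma$-policy. In each $\mathfrak M_{\tau,c}$, the scope $\mathcal S=\mathcal S_\tau$ has a unique optimal policy. By (P) and Lemma 1, the action coordinates in each copy are given by that policy, applied to the chance coordinates of the same copy. As the kernels are positive, this holds at every joint value of the visible chance nodes.

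Suppose that a chain $c$ of $\sigma$ from $Z$ to $X$ contains no context of $X$ in $\mathcal S'$. Vary the distinguished bits of $Z$ in the $N$ copies of $\mathfrak M_{\sigma,c}$, keeping all other chance coordinates fixed. Then $X$ takes $2^N$ distinct values. Its chance contexts do not change. Its action contexts lie outside $c$, so only their $\mathfrak M_0$ coordinates can change. These take fewer than $2^N$ joint values, a contradiction. Thus $\mathcal S'$ is lossless.

We have shown that every optimal scope in $\mathfrak M$ is lossless with $\mathcal S_\sigma=\mathcal S$. Every such scope is equivalent to $\mathcal S$ by Lemma 1, and every equivalent scope is optimal in $\mathfrak M$. This proves both assertions.

**(c)** A maximal scope is equivalent to a saturated one by (a), and is accepted by (b). Conversely, an accepted scope is equivalent to a saturated $\mathcal S$. Any scope that dominates it is optimal in $\mathfrak M$, and so is equivalent to it.

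**(d)** By (b), the non-redundant members of the equivalence class of a saturated scope are exactly its inclusion-minimal members.

Let $\mathcal S$ be a POMPS, dominated by a saturated $\widetilde{\mathcal S}$. The minimal members of the class of $\widetilde{\mathcal S}$ are non-redundant and dominate $\mathcal S$, so they all equal $\mathcal S$. Hence $\mathcal S$ is in this class and is contained in every member, including $\widetilde{\mathcal S}$. By (b), $\mathcal S$ has all the actions of $\widetilde{\mathcal S}$ and is lossless. Its contexts are chance nodes, so they include the first node of every chain. Therefore $\mathcal S=\widetilde{\mathcal S}$.

Conversely, a saturated scope contained in all its equivalents is the only non-redundant optimal scope in $\mathfrak M$, and so is a POMPS. It remains to show that, for saturated $\mathcal S$, this containment holds exactly when all contexts are direct.

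For $Z\in\mathbf C_X$, let $\mathcal S^{Z,X}$ be obtained by replacing the context $Z$ of $X$ with all visible actions that precede $X$ in $\sigma_X$. This scope has schedule $\sigma_X$, and it is lossless exactly when $Z$ is not direct. A context that is not direct thus yields an equivalent scope that does not contain $\mathcal S$.

Now let $\mathcal S'$, with schedule $\tau$, be equivalent to $\mathcal S$ without containing it. By (b), it has all the actions of $\mathcal S$, so it lacks a context $Z$ of some action $X$. As $\mathcal S'$ is lossless, every chain of $\tau$ from $Z$ to $X$ has a visible interior action. That action precedes $X$ in $\tau$, so it is a non-descendant of $X$ in $\mathcal G_{\mathcal S}$. Hence $\mathcal S^{Z,X}$ can implement the optimal $\tau$-policy of Lemma 1, and it dominates $\mathcal S$. By (b) it is lossless, so $Z$ is not direct.

If $\mathbf X^*\cap\mathbf C^*=\varnothing$, no action is visible and every context is direct. ∎

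## B Additional theoretical results

This section proves the three parts of Theorem 2.

### B.1 Visible intervenable variables

Assume $\mathbf X^*\subseteq\mathbf C^*$. Let $\mathbf R$ be replaceable, with $\mathbf F=\mathbf L\setminus\mathbf R$. Let $B$ be the last node of $\mathbf R$ in a topological order of the augmented graph. All proper descendants of $B$ in $\mathbf L$ lie in $\mathbf F$, so $\{B\}$ satisfies condition 1.

Suppose that $\{B\}$ violates condition 2. Then some cluster $\mathbf K'$ of $\mathbf L\setminus\{B\}$ contains a parent of $B$ and has a head $W\in\mathbf F$ that is a descendant of $B$. Hidden nodes are not intervenable, so the hidden members of the family of any node of $\mathbf F$ lie in $\mathbf F$. Thus $W$ is a head of a cluster $\mathbf K\subseteq\mathbf K'$ of $\mathbf F$.

If $\mathbf K$ had no child in $\mathbf R$, every family in $\mathbf L$ meeting $\mathbf K$ would belong to a node of $\mathbf F$. This would give $\mathbf K=\mathbf K'$, which has the child $B$. So $\mathbf K$ has a child in $\mathbf R$. That child follows $W$, and hence $B$, in the augmented order. This contradicts the choice of $B$.

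Step 4 of Algorithm 1 therefore needs only $n$ acyclicity checks. Directness is a reachability condition. This proves Theorem 2(a). ∎

### B.2 Hardness

A replaceable set can be verified in polynomial time, and all other conditions in Theorem 1(c) and (d) can be decided in polynomial time. Both problems are therefore in coNP.

For hardness we use the following theorem of Bokal et al. (2004): it is NP-complete to decide whether the vertices of a digraph $D$ can be partitioned into two sets, each inducing an acyclic subgraph.

Given $D$, create $Y$ and an intervenable node $B$. For each vertex $v$ and each $j\in\{1,2\}$, create an intervenable node $A_v^j$, visible nodes $V_v^j,W_v^j$, and a latent node $U_v^j$. Create also a latent node $P_v$. The edges are

$$P_v\to B,\qquad P_v\to A_v^1\to A_v^2,\qquad W_v^j\leftarrow U_v^j\to A_v^j\to V_v^j,$$

together with $V_u^j\to W_v^j$ for each arc $u\to v$ of $D$. The parents of $Y$ are $B$ and all the $A_v^2$, $V_v^j$ and $W_v^j$. Intervenable nodes are hidden.

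This graph is acyclic, and every node is an ancestor of $Y$. The empty scope is reduced and has no missed sensor. It is thus maximal, and a POMPS, exactly when it has no replaceable set. We show that it has one exactly when $D$ has a partition of the required kind.

Let $\mathbf R$ be replaceable. By condition 1, all $V_v^j$, $W_v^j$ and $U_v^j$ lie in $\mathbf F$. If $B\in\mathbf F$, then every $P_v$ lies in the cluster of $B$, which has $Y$ as a head and so has no child in $\mathbf R$. This puts every $A_v^1$, and then every $A_v^2$, in the same cluster, leaving $\mathbf R$ empty. Hence $B\in\mathbf R$.

If $A_v^1$ and $A_v^2$ were both in $\mathbf F$, the cluster of $P_v$ would have the head $Y$ and the child $B$, which is impossible. So the sets $I_j=\{v:A_v^j\in\mathbf R\}$ cover the vertices of $D$. For $v\in I_j$, the cluster of $U_v^j$ adds the edge $W_v^j\to A_v^j$. A cycle of $D$ inside $I_j$ would then give a cycle made of segments

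$$A_u^j\to V_u^j\to W_v^j\to A_v^j.\tag{3}$$

Thus $I_1$ and $I_2\setminus I_1$ form a partition into acyclic sets.

Conversely, given such a partition $(I_1,I_2)$, let $\mathbf R=\{B\}\cup\{A_v^j:v\in I_j\}$. Condition 1 holds. The clusters with children in $\mathbf R$ are

- $\{U_v^j\}$ for $v\in I_j$, with child $A_v^j$;
- $\{P_v\}$ for $v\in I_1$, which adds no new edge;
- $\{P_v,A_v^1,U_v^1\}$ for $v\in I_2$, with children $B$ and $A_v^2$.

Arrange the nodes in four layers: the $P_v$ together with the nodes of superscript 1, then the nodes of superscript 2, then $B$, then $Y$. No edge of the augmented graph returns to an earlier layer. A cycle within a layer would consist of segments (3) with all vertices in $I_j$, and there is none. So $\mathbf R$ is replaceable. This proves Theorem 2(b). ∎

### B.3 Counting and enumeration

For each ordered list of distinct intervenable variables, fix a *greedy* schedule that has these actions in this order and places each chance node before as many actions as possible. There are $\sum_{i\le k}k!/(k-i)!\le e\,k!$ lists. A saturated $\mathcal S$ is accommodated by the greedy schedule $\tau$ with the same list as one of its own schedules. By Lemma 4, $\mathcal S=\mathcal S_\tau$. This gives the upper bound.

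To list the saturated scopes, consider each candidate $\mathcal S=\mathcal S_\sigma$ with $\sigma$ greedy. Keep it if it has no missed sensor and $\mathbf R_\tau=\varnothing$ for every greedy $\tau$. This takes time $(k!)^2\,\mathrm{poly}(n)$, and by Lemma 6 all saturated scopes are kept. Conversely, a kept $\mathcal S$ is dominated by a saturated $\mathcal S_\tau$ with $\tau$ greedy. This $\tau$ fails no test, so it accommodates $\mathcal S$ by Lemma 6. Lemma 4 gives $\mathcal S=\mathcal S_\tau$.

For the lower bound, take a latent $U$, intervenable $X_1,\dots,X_k$ and visible $C_1,\dots,C_k$, with edges $U\to Y$, $U\to C_i$, $X_i\to C_i$ and $X_i\to Y$. The scope $\{(X_i;C_1,\dots,C_{i-1}):i\le k\}$ is reduced. It has no missed sensor, because no $C_j$ with $j\ge i$ is early for $X_i$. It has no replaceable set, because $U$ must lie in $\mathbf F$ and its cluster has $Y$ as a head. Permuting the indices gives $k!$ distinct saturated scopes. This proves Theorem 2(c). ∎
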